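# FOUR RATES FROM ONE IDENTITY: A SHORT PROOF FOR TALL-WIDE IMPUTATION OF MISSING DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the result of Bai and Ng (2021) that tall-wide estimates of the common component are asymptotically normal at four rates. The proof rests on an exact identity for the principal components fit, applied in turn to the tall block, the wide block and the completed panel. To first order, each estimation error is the sum of the errors of two infeasible regressions. No limit theory for eigenvectors or rotation matrices is needed. The errors may be weakly dependent in both dimensions, the observed fraction of the panel may vanish, and block stationarity is not imposed. Conditions that the original argument uses implicitly are stated, and examples show that the result is false without them.

## 1 Introduction

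When a block of a large panel is unobserved, a factor structure makes it possible to recover the common component from the rest. Bai and Ng (2021), hereafter BN, take factors from a TALL block and loadings from a WIDE block, align them by a regression, and then apply principal components once more to the completed panel. Their main result is that each entry of the estimated common component is asymptotically normal, at a rate determined by its location. This is their Proposition 1 for the first pass and their Proposition 3 after re-estimation.

The original proof has several layers. It imports the expansions of Bai (2003) for the two blocks and reconciles their rotation matrices. Since imputed entries do not obey the assumptions of that theory, it then rebuilds the theory for the completed panel. This involves a block-by-block consistency proof, limits for the eigenvalues and a third rotation, and four representations of the factors and loadings.

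We show that these layers can be replaced by one identity. The rank $r$ fit to a matrix $F\Lambda'+E$ is exactly $(F+\hat f)K(\Lambda+\hat\ell)'$, where $\hat f$ and $\hat\ell$ solve a pair of equations whose leading terms are least squares errors. The identity requires only that $E$ be small in spectral norm, so it applies to imputed data just as it does to observed data. The missing data problem then comes down to one calculation: regressing a completed series on the true factors gives nearly the same answer as regressing its observed part.

The closest earlier simplification is that of Bai and Ng (2020, 2023), who shorten the complete data theory by means of matrix norms and five asymptotically equivalent rotations. We borrow their idea of using both singular vector equations, and our normalization is related to their rotations. Their proofs still pass through the equivalence and the limits of the rotations. They also use norm bounds on the errors that BN do not impose, and they do not cover imputed data. Two other devices used below are classical. One is the skeleton formula for a low rank matrix (see Goreinov, Tyrtyshnikov and Zamarashkin, 1997). The other is to normalize the basis of a perturbed subspace against the unperturbed one (Stewart, 1973).

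Section 2 states the identity. Section 3 describes the missing data problem and the assumptions. Section 4 gives the distribution theory, and Section 5 concludes. All proofs are in the Appendix, and none relies on an earlier result about factor models.

## 2 Preliminaries

Units are indexed by $i,j,k$ and dates by $s,t,u$. The $T\times N$ data matrix is
$$X=C+e,\qquad C=F\Lambda',\qquad X_{it}=F_t'\Lambda_i+e_{it},$$
where $F$ and $\Lambda$ are the true factors and loadings. Their number $r$ is fixed and known. As in Bai (2003), the loadings are constants, or else are random and independent of the errors.

Let $\|Z\|$ be the spectral norm, and let $M_Z=I-Z(Z'Z)^{-1}Z'$. The rank $r$ truncated singular value decomposition of $Z$ is denoted $[Z]$. It is the common component fitted by principal components. For an $a\times b$ matrix we use the scaled norm
$$|Z|=\|Z\|/\sqrt{ab}.$$
It is submultiplicative for averages: $|Z_1Z_2/b|\le|Z_1||Z_2|$ when $b$ is the inner dimension. Stochastic orders of matrices refer to this norm. For random $x\ge0$, $O_p(x)$ means $x\,O_p(1)$.

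The rest of this section concerns a generic panel with $p$ dates and $n$ units, $n,p\to\infty$, whose factors and loadings are also written $F$ and $\Lambda$.

**Assumption A:** For a constant $M$ and all indices in the panel:

- (a) $\mathbb E\|F_s\|^4\le M$ and $\|\Lambda_k\|\le M$. The matrices $F'F/p$ and $\Lambda'\Lambda/n$ have positive definite probability limits.
- (b) The errors satisfy:
  - (i) $\mathbb Ee_{ks}=0$ and $\mathbb E e_{ks}^8\le M$;
  - (ii) $\sum_u|\gamma_{su}|\le M$, where $\gamma_{su}=n^{-1}\sum_k\mathbb E e_{ks}e_{ku}$;
  - (iii) $\sum_j|\mathbb E e_{ks}e_{js}|\le M$;
  - (iv) $\mathbb E\big|n^{-1/2}\sum_k(e_{ks}e_{ku}-\mathbb Ee_{ks}e_{ku})\big|^4\le M$;
  - (v) $n^{-1}\sum_k\mathbb E\big\|p^{-1/2}\sum_sF_se_{ks}\big\|^2\le M$.
- (c) For each $t$ and $i$, the sums $n^{-1/2}\sum_k\Lambda_ke_{kt}$ and $p^{-1/2}\sum_sF_se_{is}$ have centered normal limits.

These conditions are contained in BN's Assumption A. We do not need their distinct eigenvalues or their bound on the sum of all error covariances.

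Consider any $p\times n$ matrix $Y=F\Lambda'+E$. Regressing its rows on the true loadings, and its columns on the true factors, would estimate $F$ and $\Lambda$ with errors
$$f=E\Lambda(\Lambda'\Lambda)^{-1},\qquad \ell=E'F(F'F)^{-1}.$$
We call these the *oracle errors* of $Y$.

**Lemma 1.** *Suppose that $F'F/p$ and $\Lambda'\Lambda/n$ have positive definite probability limits and that $|E|=o_p(1)$. With probability tending to one,*
$$[Y]=(F+\hat f)\,K\,(\Lambda+\hat\ell)' \tag{1}$$
*has rank $r$, where, for some $r\times r$ matrices $G$ and $G_*$ that are $O_p(1)$,*
$$\hat f=f+\frac{EM_\Lambda\hat\ell}{n}\,G,\qquad \hat\ell=\ell+\frac{E'M_F\hat f}{p}\,G_*,\qquad K^{-1}=I_r+\frac{\hat\ell'(\Lambda+\hat\ell)}{n}\,G. \tag{2}$$

Thus $\hat f$ and $\hat\ell$ are the oracle errors plus a feedback from each other, and the feedback is damped by $|E|$.

## 3 Missing Data

Jin, Miao and Su (2021) and Xiong and Pelger (2023) handle missing values by reweighting. Cahan, Bai and Ng (2023) keep the TALL block and replace the WIDE block by unit-specific regressions, again building on Bai (2003). Yan and Wainwright (2024) study a close relative of the first-pass estimator under independent Gaussian errors, using a leave-one-block-out argument. They write the estimator in a regression form like (3) below and show that it attains an oracle variance.

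Deterministic expansions of the truncated SVD and of singular vectors are also available; see Huang (2026) and Zhong and Ling (2026). Their remainders are quadratic in the norm of the noise. Assumption A delivers only $|e|^2=O_p(p^{-1}+n^{-1/2})$, a bound that can be as large as the estimation error itself. The equations in (2) avoid this difficulty, because each factor $|E|$ in a remainder multiplies an oracle error.

### 3.1 The Blocks and the Estimator

Order the data so that the first $N_o$ units are observed at all dates and all units are observed at the first $T_o$ dates. The *observed blocks* are TALL ($T\times N_o$), WIDE ($T_o\times N$) and their intersection BAL. The remaining block is MISS. The first pass makes no use of MISS. For re-estimation we follow BN in taking all of it to be unobserved. Subscripts $o$ and $m$ split a matrix with $T$ rows after row $T_o$, and a matrix with $N$ rows after row $N_o$.

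**Assumption B:** Assumption A holds on each observed block, and $\sqrt{\max(N,T)}/\min(N_o,T_o)\to0$.

This is part of BN's Assumption B. Write $(\Sigma_\Lambda,\Gamma_t)$ for the limit of the loading moment matrix and the first variance in A(c), taken over all $N$ units. Write $(\Sigma_{\Lambda,o},\Gamma_{ot})$ for the same objects over the first $N_o$ units. Define $(\Sigma_F,\Phi_i)$ and $(\Sigma_{F,o},\Phi_{oi})$ likewise over $T$ and $T_o$ dates. BN introduce the subsample limits in their Assumption C. Their Assumption D, block stationarity, equates them with the full sample limits. We do not impose it.

**Algorithm TW, with re-estimation**

1. Compute $\tilde C_{\rm tall}=[X_{\rm tall}]=\tilde F_{\rm tall}\tilde\Lambda_{\rm tall}'$ and $\tilde C_{\rm wide}=[X_{\rm wide}]=\tilde F_{\rm wide}\tilde\Lambda_{\rm wide}'$.
2. With $L=\tilde\Lambda_{\rm wide}$, regress $\tilde\Lambda_{\rm tall}$ on $L_o$ to get $\tilde H=\tilde\Lambda_{\rm tall}'L_o(L_o'L_o)^{-1}$. Form the $T\times N$ matrix
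$$\tilde C_{\rm tw}=\tilde F_{\rm tall}\tilde HL'=[X_{\rm tall}]\,L_o(L_o'L_o)^{-1}L'. \tag{3}$$
3. Fill MISS with the corresponding entries of $\tilde C_{\rm tw}$, call the result $\tilde X$, and set $\tilde C^+=[\tilde X]$.

Fix a cell $(i,t)$. Let $\hat C_{it}$ be one of the estimates in Table 1, with the effective sample sizes $(\mathbb N,\mathbb T)$ shown there, and put $\delta=\min(\sqrt{\mathbb N},\sqrt{\mathbb T})$. On BAL, the first pass uses whichever of the first two lines has the larger $\delta$.

**Table 1: Effective sample sizes**

| Estimate | Cell | $(\mathbb N,\mathbb T)$ |
|---|---|---|
| $\tilde C_{\rm tall}$ | $i\le N_o$ | $(N_o,T)$ |
| $\tilde C_{\rm wide}$ | $t\le T_o$ | $(N,T_o)$ |
| $\tilde C_{\rm tw}$ | $i>N_o,\ t>T_o$ | $(N_o,T_o)$ |
| $\tilde C^+$ | $i\le N_o,\ t\le T_o$ | $(N,T)$ |
| $\tilde C^+$ | $i\le N_o,\ t>T_o$ | $(N_o,T)$ |
| $\tilde C^+$ | $i>N_o,\ t\le T_o$ | $(N,T_o)$ |
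| $\tilde C^+$ | $i>N_o,\ t>T_o$ | $(N_o,T_o)$ |

The asymptotic variance will be
$$\mathbb V_{it}=\frac{\delta^2}{\mathbb N}\,\Lambda_i'\Sigma_\Lambda^{-1}\Gamma_t\Sigma_\Lambda^{-1}\Lambda_i+\frac{\delta^2}{\mathbb T}\,F_t'\Sigma_F^{-1}\Phi_i\Sigma_F^{-1}F_t, \tag{4}$$
where $(\Sigma_{\Lambda,o},\Gamma_{ot})$ is used if $\mathbb N=N_o$, and $(\Sigma_{F,o},\Phi_{oi})$ is used if $\mathbb T=T_o$.

### 3.2 Conditions Left Implicit

On each observed block, take the averages over $(k,s)$ of
$$F_s\Lambda_k'e_{ks},\qquad F_se_{ks}e_{kt},\qquad \Lambda_ke_{ks}e_{is}. \tag{5}$$
The second is included only if the block contains date $t$, and the third only if it contains unit $i$. Let $\eta$ be the sum of the norms of these averages. Our expansion of the estimation error needs only Assumption B. To pass from the expansion to a normal limit we use the following.

**Assumption E:**

- (a) $\eta=o_p(1/\delta)$.
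- (b) The limits in A(c), with $n=\mathbb N$ and $p=\mathbb T$, hold jointly, and they are independent of each other and of $(F_t,\Lambda_i)$.

These conditions are not in BN's list, but their proof relies on them. It bounds averages of the first type in proving their Lemma 3, and it asserts independence of the two limits in proving their Proposition 3. The other two averages are remainder terms in the complete data expansions that it imports.

Later papers make such conditions explicit. Cahan, Bai and Ng (2023) add the first average and the independence of the two limits to Assumption A. With strong factors, Assumption A3 of Bai and Ng (2023) makes all three averages $O_p(1/n+1/p)$ on a $p\times n$ panel. Imposed on the observed blocks, that rate implies E(a) by Assumption B. Remark 2 shows that neither part of Assumption E can be dropped.

## 4 Distribution Theory Before and After Re-estimation

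**Proposition 1.** *Under Assumption B, for every line of Table 1,*
$$\hat C_{it}-C_{it}=\Lambda_i'f_t(\mathbb N)+F_t'\ell_i(\mathbb T)+O_p(\eta)+o_p(1/\delta), \tag{6}$$
*where*
$$f_t(n)=\Big(\sum_{k\le n}\Lambda_k\Lambda_k'\Big)^{-1}\sum_{k\le n}\Lambda_ke_{kt},\qquad \ell_i(p)=\Big(\sum_{s\le p}F_sF_s'\Big)^{-1}\sum_{s\le p}F_se_{is}.$$

For $\tilde C^+$, $\mathbb N$ is the number of units observed at date $t$, and $\mathbb T$ is the number of dates at which unit $i$ is observed. The leading terms are therefore the errors of a cross-section regression with known loadings and a time series regression with known factors, each run on the available data. Each regression has two possible sample sizes, which accounts for the four rates.

**Proposition 2** (BN, Propositions 1 and 3). *Let Assumptions B and E hold. Suppose that the variance is nondegenerate, $1/\mathbb V_{it}=O_p(1)$, and let $\tilde{\mathbb V}_{it}$ be a consistent estimate of it. Then, for every line of Table 1,*
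$$\delta\,\frac{\hat C_{it}-C_{it}}{\sqrt{\tilde{\mathbb V}_{it}}}\ \xrightarrow{d}\ N(0,1).$$

**Remark 1:** Under block stationarity, (4) is the variance in BN's two propositions. Without it, their Remark 2 gives the variances after re-estimation in terms of the limit of
$$\mathbf B_\Lambda=\frac{N_o}{N}I_r+\frac{\Lambda_m'\Lambda_m}{N}\Big(\frac{\Lambda_o'\Lambda_o}{N_o}\Big)^{-1}$$
and of an analogous matrix $\mathbf B_F$. But $(\Lambda'\Lambda/N)^{-1}\mathbf B_\Lambda=(\Lambda_o'\Lambda_o/N_o)^{-1}$, and likewise for $\mathbf B_F$. Those variances therefore also equal (4), and Proposition 2 covers that extension. As in BN, the ratios $N_o/N$ and $T_o/T$ may tend to zero.

**Remark 2:** BN's Assumptions A–D, read literally, do not imply the normal limit. Take $r=1$, $N=T$, $N_o=T_o=N-\lfloor\sqrt N\rfloor$ and $\Lambda_k=1$. Let the $F_s$ and $\omega$ be symmetric random signs, and let the $\varepsilon_{ks}$ and $g$ be standard normal, all independent. Put $e_{ks}=\varepsilon_{ks}+h_{ks}/\sqrt N$. Appendix B shows that each design below satisfies A–D, and that the stated limit holds before and after re-estimation.

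| Design | $h_{ks}$ | $\mathbb V_{11}$ | Limit of $\sqrt N(\hat C_{11}-C_{11})$ | Part of E that fails |
|---|---|---|---|---|
| 1 | $gF_s1\{k=1\text{ or }s=1\}$ | 4 | $N(0,6)$ | (b) only |
| 2 | $F_s\varepsilon_{k1}$ | 3 | $N(1,3)$ | (a) only |
| 3 | $\omega\varepsilon_{1s}$ | 3 | equal mixture of $N(\pm1,3)$ | (a) only |

In designs 2 and 3 we have $\eta=O_p(1/\delta)$, so the $o_p$ in E(a) cannot be relaxed to $O_p$.

## 5 Conclusion

The four rates of the tall-wide procedure are the rates of least squares regressions on the observed parts of one row and one column. A single identity shows this for the first pass and for re-estimation. The route does not pass through BN's separate limit laws for the factors and loadings, and we have not revisited those or the application to treatment effects.

## Appendix A

Identities involving inverses hold with probability tending to one. For an error matrix $E$, the row for date $t$ and the column for unit $i$ are written as column vectors $E_t$ and $E_i$. The rows of $f$ and $\ell$ are $f_t'$ and $\ell_i'$.

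**Proof of Lemma 1.** Let $[Y]=UDV'$ be the truncated SVD, with $D$ of size $r\times r$. It is a best rank $r$ approximation in spectral norm, so $|Y-[Y]|\le|E|$ and $|[Y]-F\Lambda'|\le2|E|$. Hence
$$\frac{F'U}{\sqrt p}\cdot\frac{D}{\sqrt{np}}\cdot\frac{V'\Lambda}{\sqrt n}=\frac{F'F}{p}\cdot\frac{\Lambda'\Lambda}{n}+o_p(1).$$
The three square matrices on the left are $O_p(1)$, and their product has an invertible limit. Each therefore has an $O_p(1)$ inverse.

Put $A=U(F'U)^{-1}$ and $B=V(\Lambda'V)^{-1}$, so that $F'A=\Lambda'B=I_r$. Define $\hat f=EB$, $\hat\ell=E'A$ and $K^{-1}=A'YB$. Evaluate $YB$, $Y'A$ and $A'YB$ in two ways, once from $Y=F\Lambda'+E$ and once from $YV=UD$ and $Y'U=VD$:
$$F+\hat f=UD(\Lambda'V)^{-1},\qquad \Lambda+\hat\ell=VD(F'U)^{-1},\qquad K^{-1}=I_r+\hat\ell'B=(U'F)^{-1}D(\Lambda'V)^{-1}.$$
Multiplying out gives (1).

The middle equation also gives $B=(\Lambda+\hat\ell)G/n$, with $G=n(F'U)D^{-1}(\Lambda'V)^{-1}=O_p(1)$. This yields the formula for $K^{-1}$ in (2). Since $\Lambda'B=I_r$,
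$$B=\Lambda(\Lambda'\Lambda)^{-1}+M_\Lambda B=\Lambda(\Lambda'\Lambda)^{-1}+M_\Lambda\hat\ell\,G/n.$$
Multiplying by $E$ gives the equation for $\hat f$. The equation for $\hat\ell$ is the same statement for $Y'$. ∎

The moment conditions enter only through the next lemma, which is a standard calculation (compare Lemma 1 of Bai and Ng, 2020).

**Lemma A.1.** *On a $p\times n$ panel satisfying Assumption A,*
$$\|e\|^2=O_p(n+p\sqrt n),\qquad |f|,|f_t|=O_p(n^{-1/2}),\qquad |\ell|,|\ell_i|=O_p(p^{-1/2}),\qquad |e_t|,|e_i|=O_p(1).$$

**Proof of Lemma A.1.** The symmetric matrix $\gamma=(\gamma_{su})$ has $\|\gamma\|\le M$ by (b.ii). The expected squared Frobenius norms of $ee'-n\gamma$, $e\Lambda$ and $e'F$ are $O(p^2n)$, $O(np)$ and $O(np)$, by (b.iv), (b.iii) and (b.v) respectively. With A(a), this gives the bounds on $e$, $f$ and $\ell$. The bounds on $f_t$ and $\ell_i$ follow from (c), and those on $e_t$ and $e_i$ from (b.i). ∎

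Now fix a line of Table 1 and put $\rho=\min(N_o,T_o)^{-1/2}$. By Assumption B,
$$\max(N^{-1/2},T^{-1/2})\le 1/\delta\le\rho,\qquad \rho^2=o(1/\delta). \tag{A.1}$$
Write $Z_1\approx Z_2$ if $|Z_1-Z_2|=O_p(\eta)+o_p(1/\delta)$. Terms of order $\rho^2$ are then $\approx0$.

On each observed block, Lemma A.1 gives $|e|^2,|f|,|\ell|=O_p(\rho)$. Moreover,
$$\Lambda'\ell/n\approx0,\qquad F'f/p\approx0,\qquad e_t'\ell/n\approx0,\qquad e_i'f/p\approx0, \tag{A.2}$$
the last two when the block contains $t$ or $i$, respectively. This is because these four quantities are the averages (5) multiplied by inverse moment matrices. By submultiplicativity they are also $O_p(\rho)$. Hence $\eta=O_p(\rho)$, and any term that is $\approx0$ is $O_p(\rho)$.

**Lemma A.2.** *In Lemma 1, suppose that $|E|^2,|f|,|\ell|=O_p(\rho)$ and $\Lambda'\ell/n\approx0$. Then:*

- *(i) $|\hat f|,|\hat\ell|=O_p(\rho)$, $\ \Lambda'\hat\ell/n\approx0$ and $K\approx I_r$;*
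- *(ii) $\hat\ell\approx\ell+O_p(|E||f|)$;*
- *(iii) $\hat f_t\approx f_t+O_p(|E||f|)$, provided that $|E_t|=O_p(1)$ and $E_t'\ell/n\approx0$.*

*The same statements hold with the roles of dates and units exchanged.*

**Proof of Lemma A.2.** The hypotheses are symmetric in dates and units, since $\Lambda'\ell/n\approx0$ and $F'f/p\approx0$ both say that $F'E\Lambda/(np)\approx0$. By (2),
$$|\hat f-f|=O_p(|E||\hat\ell|),\qquad |\hat\ell-\ell|=O_p(|E||\hat f|).$$
Adding these and using $|E|=o_p(1)$ gives $|\hat f|+|\hat\ell|=O_p(\rho)$. Substituting the first into the second gives $|\hat\ell-\ell|=O_p(|E||f|+|E|^2\rho)$, which proves (ii).

Since $|E\Lambda/n|=O_p(|f|)$, (2) also gives
$$\Lambda'\hat\ell/n=\Lambda'\ell/n+O_p(|f||\hat f|)\approx0.$$
The last equation of (2) then gives $K\approx I_r$, which completes (i).

For (iii), note that $E_t'M_\Lambda=E_t'-f_t'\Lambda'$ with $f_t=O_p(|E_t|)$. Row $t$ of the first equation of (2) therefore reads
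$$(\hat f_t-f_t)'=\Big(\frac{E_t'\ell}{n}-f_t'\frac{\Lambda'\ell}{n}+\frac{E_t'M_\Lambda(\hat\ell-\ell)}{n}\Big)G.$$
The first two terms are $\approx0$, and the third is bounded by (ii). ∎

**Proof of Proposition 1.** It suffices to write each estimate as
$$\hat C_{it}=(F_t+x)'J(\Lambda_i+y),\qquad\text{with}\quad J\approx I_r,\quad x\approx f_t(\mathbb N),\quad y\approx\ell_i(\mathbb T). \tag{A.3}$$
Then $x'y=O_p(\rho^2)$, and multiplying out gives (6).

*Step 1: the TALL and WIDE blocks.* By Lemma A.1 and (A.2), Lemma A.2 applies to both blocks. In the first two lines of Table 1, the block used has size $\mathbb T\times\mathbb N$, so $|e||f|$ and $|e||\ell|$ are $o_p(1/\delta)$. Parts (i) and (iii) give (A.3).

From now on, unmarked $f,\hat f$ belong to TALL and unmarked $\ell,\hat\ell$ belong to WIDE. Other blocks are indicated by superscripts. By definition, $f_o=f^{\rm bal}$ and $\ell_o=\ell^{\rm bal}$. The $O_p$ terms in part (ii) are $o_p(T^{-1/2})$ for $\hat f$ and $o_p(N^{-1/2})$ for $\hat\ell$. Those in part (iii) are $o_p(N_o^{-1/2})$ for $\hat f_t$ and $o_p(T_o^{-1/2})$ for $\hat\ell_i$. Hence, for every line of the table,
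$$\hat f\approx f,\qquad\hat\ell\approx\ell,\qquad \hat f_t\approx f_t\ \text{ if }\mathbb N=N_o,\qquad\hat\ell_i\approx\ell_i\ \text{ if }\mathbb T=T_o. \tag{A.4}$$

*Step 2: the MISS block.* The last expression in (3) depends on $L$ only through its column space. By (1) we may take $L=\Lambda+\hat\ell$. Then
$$\tilde C_{\rm tw}=(F+\hat f)\,J\,(\Lambda+\hat\ell)',\qquad J=K^{\rm tall}\,\frac{(\Lambda_o+\hat\ell^{\rm tall})'L_o}{N_o}\Big(\frac{L_o'L_o}{N_o}\Big)^{-1}. \tag{A.5}$$
The first $N_o$ rows of the equation for $\hat\ell$ in (2) are
$$\hat\ell_o=\ell^{\rm bal}+(e^{\rm bal})'M_{F_o}\hat f^{\rm wide}G_*/T_o.$$
It follows that $|\hat\ell_o|=O_p(\rho)$ and
$$\Lambda_o'\hat\ell_o/N_o=\Lambda_o'\ell^{\rm bal}/N_o+O_p(|f^{\rm bal}|\rho)\approx0.$$
By Lemma A.2(i), $\hat\ell^{\rm tall}$ has the same two properties. Both fractions in (A.5) are therefore $\approx\Lambda_o'\Lambda_o/N_o$, so $J\approx I_r$. Together with (A.4), this gives (A.3) for the third line of the table.

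*Step 3: the oracle errors of the completed panel.* Let $E=\tilde X-C$, and let $f^+,\ell^+$ be the oracle errors of $\tilde X$. For $k\le N_o$ nothing is imputed, so $\ell_k^+=\ell_k^{\rm tall}$. For $k>N_o$, split column $k$ into its observed and imputed parts:
$$F'F\,\ell_k^+=F'E_k=F_o'F_o\,\ell_k+F_m'\big\{(F_m+\hat f_m)J(\Lambda_k+\hat\ell_k)-F_m\Lambda_k\big\}.$$
With $\Theta=F_m'\{(F_m+\hat f_m)J-F_m\}/T$, this rearranges to
$$\frac{F'F}{T}(\ell_k^+-\ell_k)=\frac{F_m'F_m}{T}(\hat\ell_k-\ell_k)+\Theta(\Lambda_k+\hat\ell_k). \tag{A.6}$$
The matrix $\Theta$ does not depend on $k$. By Step 2, (A.4) and (A.2),
$$\Theta\approx F_m'f_m/T=(F'f-F_o'f^{\rm bal})/T\approx0.$$
Now use (A.4) in (A.6), first for all rows together and then for row $i$. Recall that $\mathbb T=T_o$ if $i>N_o$. We obtain
$$\ell^+\approx\begin{pmatrix}\ell^{\rm tall}\\ \ell_m\end{pmatrix},\quad \ell_i^+\approx\ell_i(\mathbb T),\qquad\text{and likewise}\qquad f^+\approx\begin{pmatrix}f^{\rm wide}\\ f_m\end{pmatrix},\quad f_t^+\approx f_t(\mathbb N). \tag{A.7}$$
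The second pair follows by transposition, because we have used only (A.2), (A.4) and the product form in (A.5) with $J\approx I_r$. These are all symmetric in dates and units.

*Step 4: re-estimation.* We check the hypotheses of Lemma A.2 for $\tilde X$. By (A.7), $|f^+|,|\ell^+|=O_p(\rho)$. By (A.5), $|\tilde C_{\rm tw}-C|=O_p(\rho)$. Since $E$ is assembled from submatrices of $e^{\rm tall}$, $e^{\rm wide}$ and $\tilde C_{\rm tw}-C$, Lemma A.1 and (A.1) give
$$|E|^2=O_p(T^{-1}+N^{-1/2}+\rho^2)=O_p(1/\delta).$$
In particular, $|E|^2=O_p(\rho)$ and $|E|\rho=o_p(1/\delta)$.

If $t>T_o$, then $\hat f_t=O_p(\rho)$ by (A.4), so the imputed part of $E_t$ has Euclidean norm $O_p(\sqrt N\rho)$ by (A.5). Thus $|E_t|=O_p(1)$ whether or not $t>T_o$.

It remains to show that $z'\ell^+/N\approx0$ for $z=\Lambda$ and for $z=E_t$. By (A.7),
$$z'\ell^+/N\approx z_o'\ell^{\rm tall}/N+z_m'\ell_m/N.$$
The first term is $\approx0$ by (A.2). There are two cases for the second.

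- If $z=\Lambda$, or $z=E_t$ with $t\le T_o$, it equals $(z'\ell-z_o'\ell^{\rm bal})/N$, which is $\approx0$ by (A.2).
- If $z=E_t$ with $t>T_o$, then $\|z_m\|$ and $\|\ell_m\|$ are both $O_p(\sqrt N\rho)$, so it is $O_p(\rho^2)$.

By symmetry, $|E_i|=O_p(1)$ and $E_i'f^+/T\approx0$. Since $|E|\rho\approx0$, Lemma A.2 now gives
$$\tilde C_{it}^+=(F_t+\hat f_t^+)'K^+(\Lambda_i+\hat\ell_i^+),\qquad K^+\approx I_r,\quad\hat f_t^+\approx f_t^+,\quad\hat\ell_i^+\approx\ell_i^+.$$
By (A.7), this is (A.3) for the last four lines of the table. ∎

**Proof of Proposition 2.** By (6) and E(a),
$$\delta(\hat C_{it}-C_{it})=\frac{\delta}{\sqrt{\mathbb N}}\,\Lambda_i'\sqrt{\mathbb N}f_t(\mathbb N)+\frac{\delta}{\sqrt{\mathbb T}}\,F_t'\sqrt{\mathbb T}\ell_i(\mathbb T)+o_p(1).$$
The weights $\delta/\sqrt{\mathbb N}$ and $\delta/\sqrt{\mathbb T}$ lie in $[0,1]$, and $(F_t,\Lambda_i)$ is tight. So every subsequence has a further subsequence along which the weights converge and $(F_t,\Lambda_i)$ converges in law. Along it, A(a), A(c) and E(b) show that the right side converges jointly with $\mathbb V_{it}$.

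Conditionally on the limit of $(F_t,\Lambda_i)$, the limit of the right side is centered normal, with variance equal to the limit of $\mathbb V_{it}$. That variance is almost surely positive because $1/\mathbb V_{it}=O_p(1)$. The standardized error therefore tends to $N(0,1)$ along each such subsequence, and hence along the whole sequence. Finally, $\tilde{\mathbb V}_{it}/\mathbb V_{it}\to1$ in probability. ∎

## Appendix B

This appendix verifies Remark 2. It plays no part in the proofs above.

*The assumptions.* In each design the $h_{ks}$ have mean zero and bounded moments of every order. They are uncorrelated with all the $\varepsilon_{ju}$, and uncorrelated with each other across dates. Thus
$$|\mathbb Ee_{ks}e_{ju}|\le1\{s=u\}\,\big(1\{k=j\}+1/N\big),$$
which gives all of BN's covariance bounds on every block. Conditions A(b.iv) and A(b.v) hold for $\varepsilon$. They also hold for $e$ by Minkowski's inequality, since each additional summand carries a factor $N^{-1/2}$.

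Let $\xi=N^{-1/2}\sum_k\varepsilon_{k1}$ and $\zeta=N^{-1/2}\sum_sF_s\varepsilon_{1s}$. In the limit these are independent standard normals, independent of $(g,\omega,F_1,\varepsilon_{11})$. Up to $o_p(1)$, the two sums in A(c) for the cell $(1,1)$ are
$$(\xi+gF_1,\ \zeta+g),\qquad(\xi,\ \zeta+\varepsilon_{11}),\qquad(\xi+\omega\varepsilon_{11},\ \zeta)$$
in designs 1, 2 and 3. The sums for other rows and columns have centered normal limits in the same way, and on MISS the contribution of $h$ vanishes. Block stationarity holds because $N_o/N\to1$. So A–D hold, with $\mathbb V_{11}=4,3,3$. Assumption E(b) holds in designs 2 and 3 and fails in design 1.

*The limits.* For the model with errors $\varepsilon$, each average in (5) has second moment $O(N^{-2})$.

In design 1, $|e-\varepsilon|=O_p(1/N)$, and the first row and column of $e-\varepsilon$ are $O_p(N^{-1/2})$. Hence $\eta=O_p(1/N)$, and (6) gives
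$$\sqrt N(\hat C_{11}-C_{11})=\xi+F_1\zeta+2gF_1+o_p(1).$$

In designs 2 and 3, write $X=F^*\Lambda^{*\prime}+\varepsilon$. In design 2 take $F^*=F$ and $\Lambda_k^*=1+\varepsilon_{k1}/\sqrt N$. In design 3 take $\Lambda^*=\Lambda$ and $F_s^*=F_s+\omega\varepsilon_{1s}/\sqrt N$. We have $|F^*-F|+|\Lambda^*-\Lambda|=O_p(N^{-1/2})$ and $|\varepsilon|=o_p(1)$. The starred model therefore satisfies the conclusions of Lemma A.1, and its $\eta$ is $o_p(N^{-1/2})$.

The proof of Proposition 1 uses only those conclusions, (A.1), convergence of the moment matrices and tightness of $(F_t,\Lambda_i)$. So (6) holds for the starred model, whose common component at $(1,1)$ is $C_{11}+h_{11}/\sqrt N$. This gives
$$\sqrt N(\hat C_{11}-C_{11})=h_{11}+\xi+F_1\zeta+b+o_p(1),$$
with $b=1$ in design 2 and $b=\omega F_1$ in design 3. These are the limits in Remark 2. They differ from $N(0,3)$ although E(b) holds, so by Proposition 2 it is E(a) that fails. ∎
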